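\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Statistical curvature and the price of normalization\\ in inferential models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pratt's construction minimizes design-averaged concentration risk among valid p-value surfaces. Its confidence regions can be empty, so it need not define an inferential model (IM). Dividing the likelihood by a weighted likelihood envelope restores normalization. Raner's possibilistic projection problem asks for the best weight. We solve this problem to leading order for independent observations from a regular model with a compact convex parameter space.

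We first show that the envelope form is forced: a continuous IM whose volume cannot be reduced at some observations without being increased at others is a weighted-envelope IM. An optimal weight exists at every sample size. Our main theorem is that its relative excess risk over Pratt's benchmark is asymptotically $\bar\gamma^2\log n/(32n)$ for a scalar parameter and $d\bar\gamma^2/\{16(d-1)n\}$ in dimension $d\ge2$. Here $\bar\gamma^2$ is an average of Efron's squared statistical curvature or, for $d\ge2$, of its mean-curvature analogue.

The lower bound holds for all weights, however irregular and however they vary with $n$. It persists when the likelihood is replaced by a fiducial likelihood. It is attained by an explicit weight which, away from the boundary, is asymptotically the design density divided by the Jeffreys density.
\end{abstract}

\noindent\textbf{Keywords:} Inferential models, concentration risk, statistical curvature, higher-order efficiency, generalized fiducial inference.

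\section{Introduction}

An inferential model (IM) summarizes the data by a possibility contour on the parameter space \citep{ML13,M15}. The contour must be valid, so that its cuts are confidence regions. It must also be normalized, that is, have supremum one at every observation. Normalization is what turns a collection of p-values into a coherent upper probability. It is a real constraint on the procedure, and one would like to know how much efficiency it costs.

To first order it costs nothing, by the possibilistic Bernstein--von Mises theorem of \citet{MW25}. For finer comparisons, \citet{R26a} introduced concentration risk, the expected integral of the contour. When this risk is averaged over a design measure, the best valid surface is given by the construction of \citet{P61}, which need not be normalized. \citet[Section~7]{R26b} showed that a normalized contour of the same ratio form must have a weighted likelihood envelope as its denominator. He called the minimization of risk over the weight the \emph{possibilistic projection problem}, and left the existence and form of optimal weights open. The weight affects all candidate values at once, so the Neyman--Pearson lemma no longer applies.

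In natural exponential families, \citet{CC24} showed that Pratt's regions contain the posterior mean of the natural parameter at every level. Normalization is then free. This paper treats general regular models.

Two of our results hold at every sample size. First, the ratio form need not be assumed. A continuous IM that is not a weighted-envelope IM can be replaced by an IM whose volume is never larger and is sometimes smaller. Second, an optimal weight always exists.

The main result determines the value of the projection problem. For $n$ observations and a $d$-dimensional parameter,
\[
\frac{\text{smallest risk of a weighted-envelope IM}}{\text{smallest risk of a valid surface}}
=1+\{\bar\gamma^2+o(1)\}\times
\begin{cases}
\dfrac{\log n}{32n},&d=1,\\[8pt]
\dfrac{d}{16(d-1)n},&d\ge2,
\end{cases}
\]
where $\bar\gamma^2$ averages the squared curvature of \citet{E75}, suitably extended to $d\ge 2$. We give an explicit weight that attains this value, and show that fiducial scores cannot improve on it.

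The difficulty is the lower bound. A competing weight may be discontinuous, supported on a lattice, or oscillating on a scale that shrinks with $n$, so it cannot be expanded. We show that any envelope with small excess risk is, to the required accuracy, determined by the likelihood at its maximum and by the score. It therefore cannot follow the ancillary part of the observed information, which Pratt's surface uses. Writing the excess risk as an integral over pairs of samples turns this fact into the sharp constant, without Edgeworth expansions.

Section~\ref{sec:bg} fixes the setting. Section~\ref{sec:env} contains the finite-sample results and Section~\ref{sec:price} the main theorem. Section~\ref{sec:fid} treats fiducial scores and related work, and Section~\ref{sec:ex} gives examples. The appendix proves three local estimates.

\section{Background}\label{sec:bg}

Let $\Theta\subset\mathbb R^d$ be compact and convex with nonempty interior. We assume that the model is defined on a compact convex set $\Theta^+$ containing $\Theta$ in its interior. The data $X=(Y_1,\dots,Y_n)$ are independent with Lebesgue density $f_\theta$ on a connected open subset of a Euclidean space. Write $p_\theta(x)=\prod_i f_\theta(y_i)$ and $\ell_x(\theta)=\log p_\theta(x)$. The following conditions hold throughout.

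\begin{itemize}
\item[(A1)] $f_\theta(y)$ is positive and jointly continuous. For $\theta\ne\tau$ in $\Theta^+$, every level set of $f_\theta/f_\tau$ is null.
\item[(A2)] $\log f_\theta(y)$ is $C^4$ in $\theta\in\Theta^+$. Its derivatives of orders one to four have norm at most $M(y)$, where $\sup_\theta E_\theta e^{t_0M(Y)}<\infty$ for some $t_0>0$. The Fisher information $I(\theta)$ of one observation is nonsingular.
\item[(A3)] The volume measure $\nu$ has a positive continuous density $v$ on $\Theta$. The design is a positive $C^2$ probability density $w$ on $\Theta$.
\end{itemize}

By (A2), $f_\tau\le f_\theta e^{M|\tau-\theta|}$. This justifies differentiation under the integral, shows that $I$ is $C^2$, and makes $\max_\tau p_\tau$ integrable. Taylor's formula near the diagonal, together with (A1) and compactness elsewhere, gives
\begin{equation}\label{eq:sep}
E_\theta\log(f_\theta/f_\tau)\ge c|\tau-\theta|^2,\qquad
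\Var_\theta\log(f_\theta/f_\tau)\ge c|\tau-\theta|^2 .
\end{equation}

\subsection{Valid surfaces and weighted envelopes}

A \emph{valid surface} is a measurable function $\pi_x(\vt)\in[0,1]$ with $P_\vt\{\pi_X(\vt)\le\alpha\}\le\alpha$ for all $\vt\in\Theta$ and $\alpha\in[0,1]$. It is an \emph{IM} if also $\sup_\vt\pi_x(\vt)=1$ for every $x$. Its concentration loss and design-averaged risk are
\[
L(\pi_x)=\int_\Theta\pi_x(\vt)\,\nu(d\vt),\qquad
R_w(\pi)=\int L(\pi_x)\,m(x)\,dx,\qquad m(x)=\int_\Theta p_\theta(x)w(\theta)\,d\theta .
\]
Every positive measurable denominator $q$ gives a valid surface
\[
\pi^{[q]}_x(\vt)=P_\vt\bigl\{p_\vt(X)/q(X)\le p_\vt(x)/q(x)\bigr\}.
\]
Pratt's surface is $\pi^{[m]}$, and we write $R_w^\star$ for its risk.

A \emph{weight} is an upper semicontinuous function $b:\Theta\to[0,\infty)$ that is not identically zero. Its envelope and contour are
\[
q_b(x)=\max_{\tau\in\Theta}b(\tau)p_\tau(x),\qquad \pi^b=\pi^{[q_b]}.
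\]
Semicontinuity is no restriction, since passing to the upper semicontinuous hull does not change $\sup_\tau b(\tau)p_\tau(x)$. If $\tau$ attains the maximum at $x$, then
\begin{equation}\label{eq:env}
\frac{q_b(x')}{q_b(x)}\ge\frac{p_\tau(x')}{p_\tau(x)}\qquad\text{for every }x'.
\end{equation}
Hence $\pi^b_x(\tau)=1$, and $\pi^b$ is an IM. The choice $b\equiv1$ is the likelihood-ratio IM.

\subsection{Risk as an integral over pairs}

For two samples $x,x'$ and a denominator $q$, put
\[
s=s(\vt)=\log\frac{m(x)p_\vt(x')}{m(x')p_\vt(x)},\qquad D=\log\frac qm,\qquad \delta=D(x)-D(x').
\]
At the candidate $\vt$, Pratt's surface orders the two samples by the sign of $s$, and $\pi^{[q]}$ orders them by the sign of $s+\delta$. Define
\begin{align*}
\Psi^\star(x,x')&=\int_\Theta\min\{m(x)p_\vt(x'),\,m(x')p_\vt(x)\}\,\nu(d\vt),\\
\Psi(x,x')&=\int_\Theta|m(x)p_\vt(x')-m(x')p_\vt(x)|\;1\{s(s+\delta)<0\}\,\nu(d\vt).
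\end{align*}

\begin{proposition}\label{prop:pair}
For all but countably many $\vt$, the variable $\pi^{[q]}_X(\vt)$ is uniform under $P_\vt$. If $q$ is integrable, then $\pi^{[q]}$ minimizes $\int L(\pi_x)q(x)\,dx$ over valid surfaces. Moreover,
\begin{equation}\label{eq:pair}
R_w^\star=\frac12\iint\Psi^\star\,dx\,dx',\qquad
R_w(\pi^{[q]})-R_w^\star=\frac12\iint\Psi\,dx\,dx'.
\end{equation}
\end{proposition}

\begin{proof}
If $s+\delta=0$ at two candidates $\vt\ne\tau$, then $p_\vt/p_\tau$ takes the same value at $x$ and $x'$. Such pairs form a null set by (A1). So the set of tied pairs is null for all but countably many $\vt$, which gives uniformity. The Neyman--Pearson lemma at each such candidate and each level gives minimality. Finally,
\begin{equation}\label{eq:triple}
R_w(\pi^{[q]})=\iiint m(x)p_\vt(x')\,1\{s+\delta\le0\}\,dx\,dx'\,\nu(d\vt).
\end{equation}
Average this expression with the one obtained by exchanging $x$ and $x'$. Apart from ties, the integrand is half the smaller of $m(x)p_\vt(x')$ and $m(x')p_\vt(x)$, except when $s(s+\delta)<0$, where it is half the larger.
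\end{proof}

\section{Optimal weighted-envelope contours}\label{sec:env}

\subsection{Fixed-data admissibility}

\citet{R26b} reaches weighted envelopes by requiring a denominator common to all candidates. The following efficiency requirement, which involves no design, leads to the same class.

\begin{definition}
An IM $\pi$ is \emph{fixed-data admissible} if no IM $\pi'$ satisfies $L(\pi'_x)\le L(\pi_x)$ for every $x$, with strict inequality on a set of positive measure.
\end{definition}

\begin{theorem}[Necessity of the envelope form]\label{thm:adm}
Every $\pi^b$ is fixed-data admissible. Conversely, a jointly continuous, fixed-data admissible IM equals $\pi^b$ almost everywhere for some weight $b$.
\end{theorem}

\begin{proof}
The first claim holds because $\pi^b$ minimizes $\int L(\pi_x)q_b(x)\,dx$. Now let $\pi$ be continuous and fixed-data admissible.

\emph{Step 1: $\pi_X(\vt)$ is uniform under $P_\vt$ for every $\vt$.}
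Order the samples by $\pi_x(\vt)$, break ties by their first coordinate, and take the probability integral transform under $P_\vt$. The result is uniform and, by validity, at most $\pi$. Reset it to one wherever $\pi=1$. This gives an IM below $\pi$, which must equal $\pi$ almost everywhere.

Thus for almost every $\vt$, the law of $\pi_X(\vt)$ has density one on an interval $[0,1-\beta]$ and an atom of mass $\beta$ at one. Its support is an interval, because $\pi$ is continuous and the sample space is connected. So $\beta\in\{0,1\}$. The law is weakly continuous in $\vt$ and $\Theta$ is connected, so either $\beta=0$ throughout or $\pi\equiv1$. The latter is improved by any $\pi^b$.

\emph{Step 2: no cycle of exchanges is profitable.}
Draw an arrow from $x$ to $x'$ with label $\vt$ if $\pi_x(\vt)>\pi_{x'}(\vt)$. Call $p_\vt(x')/p_\vt(x)$ its gain. We claim that the product of the gains around any cycle is at most one.

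Suppose that a cycle $x_1,\dots,x_k,x_{k+1}=x_1$ with labels $\vt_i$ has product greater than one. Put $\alpha_i=\pi_{x_i}(\vt_i)$ and $\alpha_i'=\pi_{x_{i+1}}(\vt_i)<\alpha_i$. All the conditions are open. We may therefore assume that the $x_i$ are distinct, that the $\vt_i$ are distinct interior points, and, by Step 1, that $\alpha_i<1$. Since the product exceeds one, there are an integer $l$ and positive numbers $t_i$ with
\begin{equation}\label{eq:cycle}
t_i\,p_{\vt_i}(x_i)<(1-1/l)\,t_{i+1}\,p_{\vt_i}(x_{i+1})\qquad\text{for all }i \pmod k.
\end{equation}

Fix a small $\eta>0$. Take disjoint balls $U_i$ about $x_i$ with volumes proportional to $t_i$, and disjoint balls $V_i$ about $\vt_i$ such that $(\alpha_i-\alpha_i')\nu(V_i)$ has a common value $\sigma$. Make them so small that $\pi$ varies by less than $\eta$ on each $U_j\times V_i$. Cut each $U_i$ into $l$ pieces of equal volume, and each $V_i$ into $l$ pieces of equal $\nu$-measure. For $\vt$ in the $j$th piece of $V_i$, change $\pi_\cdot(\vt)$ to $\alpha_i'+\eta$ on $U_i$, and to $\alpha_i+\eta$ on $U_{i+1}$ minus its $j$th piece.

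For small balls, \eqref{eq:cycle} shows that the second of these sets has larger $P_\vt$-probability than the first. So $P_\vt\{\pi_X(\vt)\le\alpha\}$ does not increase for any $\alpha$. No point with $\pi=1$ is altered, so the result is an IM. Its loss is unchanged outside the balls $U_i$. On $U_{i+1}$ the loss changes by at most
\[
(1-1/l)\{\sigma+2\eta\nu(V_i)\}-\{\sigma-2\eta\nu(V_{i+1})\}=\sigma\{-1/l+O(\eta)\}<0 .
\]
This contradicts admissibility.

\emph{Step 3: construction of the weight.}
We adapt the chain construction of \citet{Ro66}. For each $x$ choose $\tau(x)$ with $\pi_x\{\tau(x)\}=1$. By Step 1, there is an arrow with label $\tau(x)$ from $x$ to almost every $x'$. By Fubini's theorem, some $x_0$ has arrows both to and from almost every sample.

Let $q(x)$ be the supremum of the products of gains over chains from $x_0$ to $x$, and zero if there is none. This function is lower semicontinuous. It is positive almost everywhere, and finite almost everywhere by Step 2. Along every arrow,
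\begin{equation}\label{eq:arrow}
q(x')/p_\vt(x')\ge q(x)/p_\vt(x).
\end{equation}
Put $b(\tau)=\operatorname{ess\,inf}_x q(x)/p_\tau(x)$. Taking $\vt=\tau(x)$ in \eqref{eq:arrow} gives $q\le\sup_\tau b(\tau)p_\tau$. This supremum of continuous functions equals the supremum of a countable subfamily, so it is at most $q$ almost everywhere. Hence $b$ is bounded, and $q=q_b$ almost everywhere once $b$ is replaced by its upper semicontinuous hull.

By Step 1 and \eqref{eq:arrow}, $\pi_x(\vt)=P_\vt\{\pi_X(\vt)<\pi_x(\vt)\}\le\pi^b_x(\vt)$ for almost every $x$. Both sides have $P_\vt$-mean $1/2$ for almost every $\vt$, so they agree almost everywhere.
\end{proof}

\subsection{Existence of an optimal weight}

\begin{proposition}\label{prop:exist}
The risk $R_w(\pi^b)$ attains its minimum over weights. The infimum over strictly positive weights has the same value.
\end{proposition}

\begin{proof}
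Scale a minimizing sequence so that $\max b_j=1$. The compact sets $\{(\tau,t):0\le t\le b_j(\tau)\}$ have a subsequence converging in Hausdorff distance, and the limit is the corresponding set for some weight $b$. The envelope is the maximum of $tp_\tau(x)$ over this set, so $q_{b_j}\to q_b$ pointwise. Ties are null, so dominated convergence in \eqref{eq:triple} gives $R_w(\pi^{b_j})\to R_w(\pi^b)$. The same argument applies to the positive weights $\max(b,1/j)$.
\end{proof}

We call
\[
\mathcal P_n=\min_b R_w(\pi^b)/R_w^\star-1
\]
the \emph{price of normalization}.

\paragraph{Example.}
Consider an exponential family whose natural parameter ranges over a convex set. The posterior mean of the natural parameter given $x$ corresponds to some $\tau\in\Theta$. Since $m(x')/m(x)$ is the posterior mean of $p_\theta(x')/p_\theta(x)$, Jensen's inequality gives $m(x')/m(x)\ge p_\tau(x')/p_\tau(x)$ for all $x'$. So $b(\tau)=\inf_x m(x)/p_\tau(x)$ has envelope $m$, and $\mathcal P_n=0$. This is the result of \citet{CC24} in the present language.

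\section{The price of normalization}\label{sec:price}

\subsection{Curvature and the optimal risk}

Define
\begin{equation}\label{eq:gamma}
\gamma^2(\theta)=\min_{\beta\in\mathbb R^d}\Var_\theta\bigl[\tr\{I(\theta)^{-1}\nabla^2\log f_\theta(Y)\}-\beta\cdot\nabla\log f_\theta(Y)\bigr].
\end{equation}
For $d=1$ this is the squared statistical curvature of \citet{E75}. In general it is the squared norm of the trace of the exponential embedding curvature of \citet{A85}. Let $\omega$ be the probability measure on $\Theta$ with density proportional to $wv/\sqrt{\det I}$, and put
\[
\bar\gamma^2=\int\gamma^2\,d\omega,\qquad
e_n=\frac{\log n}{32n}\ \ (d=1),\qquad e_n=\frac{d}{16(d-1)n}\ \ (d\ge2).
\]
For a positive $C^2$ probability density $\tilde w$ on $\Theta$, define
\begin{equation}\label{eq:weight}
b_{n,\tilde w}(\tau)=\inf_{z\in\mathbb R^d}\int_\Theta
\exp\Bigl\{z\cdot(\eta-\tau)-\frac n2(\eta-\tau)^\top I(\tau)(\eta-\tau)\Bigr\}\tilde w(\eta)\,d\eta .
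\end{equation}
This function is upper semicontinuous and at most one. Away from the boundary it is asymptotically proportional to $\tilde w/\sqrt{\det I}$. The infimum over $z$ provides a boundary correction.

\begin{theorem}[Price of normalization]\label{thm:main}
Under \textup{(A1)--(A3)},
\begin{equation}\label{eq:main}
\mathcal P_n=e_n\{\bar\gamma^2+o(1)\}.
\end{equation}
The weight $b_{n,w}$ attains this value. More generally, for $b=b_{n,\tilde w}$ and $u=I^{-1/2}\nabla\log(\tilde w/w)$,
\begin{equation}\label{eq:smooth}
\frac{R_w(\pi^b)}{R_w^\star}-1=e_n\bar\gamma^2+\frac1{2n}\int|u|^2\,d\omega+o(e_n).
\end{equation}
\end{theorem}

By Theorem~\ref{thm:adm}, the lower bound in \eqref{eq:main} applies to all continuous, fixed-data admissible IMs. For $d\ge2$, \eqref{eq:smooth} shows that $\tilde w=w$ is the only choice that attains it. The likelihood-ratio IM, with the boundary correction, corresponds to $\tilde w\propto\sqrt{\det I}$. It therefore attains the bound for $d\ge 2$ exactly when the design is the Jeffreys density.

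The proof occupies the rest of this section.

\subsection{Local estimates}

Put $\eps=n^{-1/2}$, $\lambda=\log n$ and $r_n=\eps e^{\sqrt\lambda}$. Then $r_n/\eps$ exceeds every power of $\lambda$, while $\log(r_n/\eps)=o(\lambda)$. We write $\tO(t)$ for a quantity bounded by $Ct\lambda^C$, and call a quantity \emph{negligible} if it is $O(n^{-j})$ for every $j$. Throughout, $n$ is large, and estimates are uniform in $\theta$ and in the samples unless $\theta$ is said to be fixed.

Let $\Theta_n^+$ be the set of points within $\eps\lambda^5$ of $\Theta$. Let $\Theta_n^-$ be the set of points at distance at least $\eps\lambda^5$ from the complement of $\Theta$. At a base point $\theta$ we use the coordinate $h$ given by $\vt=\theta+\eps I^{-1/2}h$, where $I=I(\theta)$, and set
\[
\Lambda_x(h)=\ell_x(\vt)-\ell_x(\theta),\quad
Z=\eps I^{-1/2}\nabla\ell_x(\theta),\quad
H=\eps I^{-1/2}\{\nabla^2\ell_x(\theta)+nI\}I^{-1/2}.
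\]
Let $A$ be the residual of $\tr H$ after linear regression on $Z$ under $P_\theta$. It has mean zero and variance $\gamma^2(\theta)$. Put
\[
a(\theta)=\Bigl(\frac{2\pi}n\Bigr)^{d/2}\frac{w(\theta)}{\sqrt{\det I(\theta)}},\qquad
W=\max_{1\le j\le3}\ \sup_{\tau\in\Theta^+}\eps\,|\nabla^j\ell_x(\tau)-E_\theta\nabla^j\ell_X(\tau)| .
\]
The typical sets are $G_\theta(t)=\{x:W\le t,\ \sum_iM(y_i)\le n(1+E_\theta M)\}$ and $G_\theta=G_\theta(\lambda^2)$. The next three lemmas are proved in the appendix.

\begin{lemma}\label{lem:exp}
Let $\theta\in\Theta_n^+$ and $t\in\{\lambda,\lambda^2\}$. Then $P_\theta\{X\notin G_\theta(t)\}\le e^{-ct^2}$, and $W=O_P(1)$ for fixed $\theta$. On $G_\theta(t)$,
\begin{equation}\label{eq:far}
\Lambda_x(h)\le Ct|h|-c|h|^2\qquad\text{throughout }\Theta^+.
\end{equation}
There is a nonrandom cubic form $Q_\theta$ with bounded coefficients such that, on $G_\theta$ and for $|h|\le\lambda^4$,
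\begin{equation}\label{eq:near}
\Lambda_x(h)=h\cdot Z-\tfrac12|h|^2+\eps\{\tfrac12h^\top Hh+Q_\theta(h)\}+\tO(\eps^2).
\end{equation}
The remainder also has gradient $\tO(\eps^2)$. If $\theta\in\Theta_n^-$, then on $G_\theta$,
\begin{equation}\label{eq:laplace}
\log\frac{m(x)}{a(\theta)p_\theta(x)}=\tfrac12|Z|^2+\eps\{\tfrac12Z^\top HZ+Q_\theta(Z)+Z\cdot I^{-1/2}\nabla\log a(\theta)+\tfrac12A\}+\tO(\eps^2).
\end{equation}
\end{lemma}

To localize \eqref{eq:pair}, let $B(x,x')=\int_{\Theta^+}p_\theta(x)p_\theta(x')\,d\theta$. With $X,X'$ independent under $P_\theta$,
\begin{equation}\label{eq:B}
\iint\Psi\,dx\,dx'=\int_{\Theta^+}E_\theta(\Psi/B)\,d\theta,
\end{equation}
and likewise for $\Psi^\star$. A prime denotes a statistic of the second sample. Put
\[
r=|Z-Z'|,\qquad \Xi=1+|Z|+|H|+|Z'|+|H'|,\qquad k(r)=\frac{2^{d/2}e^{r^2/8}}{2\sqrt{2\pi}\,r}.
\]
Let $\Psi_0$ and $\Psi_0^\star$ be the parts of $\Psi$ and $\Psi^\star$ that come from $|h|\le\lambda^3$. Write $\Phi$ for the standard normal distribution function.

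\begin{lemma}\label{lem:pair}
Let $\theta\in\Theta_n^+$ and $x,x'\in G_\theta$. Then $(\Psi-\Psi_0)/B$ and $(\Psi^\star-\Psi^\star_0)/B$ are negligible, and $\Psi_0^\star/B\le C\eps^de^{r^2/8}$. If $|\delta|\le1$, then
\begin{equation}\label{eq:crude}
\Psi_0/B\le C\eps^de^{r^2/8}\,|\delta|\min\{1,(|\delta|+\eps\Xi^2)/r\}.
\end{equation}
If $\theta\in\Theta_n^-$, then, with $a$ and $v$ evaluated at $\theta$,
\begin{align}
\Psi_0^\star/B&=\{1+o(1)\}\,av\,2^{d/2+1}e^{r^2/4}\Phi(-r/2),\label{eq:star}\\
\Psi_0/B&=\{1+o(1)\}\,av\,k(r)\,\delta^2\qquad\text{when }r\ge r_n\text{ and }|\delta|\le\min(r,1)/\lambda.\label{eq:sharp}
\end{align}
\end{lemma}

Let $\rho=|N-N'|$ for independent standard normal vectors $N,N'$ in $\mathbb R^d$, and define
\[
\kappa_n=E[k(\rho);\rho\ge r_n],\qquad \kappa^\star=E[2^{d/2+1}e^{\rho^2/4}\Phi(-\rho/2)].
\]
The product of $k(r)$ and the density of $\rho$ is $c_dr^{d-2}e^{-r^2/8}$ for a constant $c_d$. Put $\mu_j=\int_0^\infty r^je^{-r^2/8}dr$, so that $\mu_1=4$ and $\mu_d=4(d-1)\mu_{d-2}$ for $d\ge2$. Integration by parts gives $\kappa^\star=2c_d\mu_d/d$. Also $\kappa_n\sim\frac12c_1\log n$ if $d=1$, and $\kappa_n\to c_d\mu_{d-2}$ otherwise. Hence
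\begin{equation}\label{eq:const}
\frac{\eps^2\kappa_n}{2\kappa^\star}\sim e_n,\qquad E[\rho^2k(\rho)]=\frac{d\kappa^\star}2 .
\end{equation}

\begin{lemma}\label{lem:gauss}
\textup{(i)} For each $j$,
\[
E_\theta[e^{r^2/5};G_\theta^2]\le C,\qquad
E_\theta\Bigl[\frac{\Xi^je^{r^2/8}}{r+\eps};G_\theta^2\Bigr]\le C\kappa_n,\qquad
E_\theta\Bigl[\frac{\Xi^j}{r+\eps};r<r_n\Bigr]=o(\kappa_n).
\]
\textup{(ii)} Fix $\theta$. The sample $X$ can be coupled with a standard normal vector $(N,N_0)\in\mathbb R^d\times\mathbb R$ so that $|Z-N|+|A-\gamma N_0|=O_P(\eps)$.

\noindent\textup{(iii)} Take two independent copies of this coupling. Let $V_n$ be a function of $X$ and $\tilde V_n$ a function of $(N,N_0)$, with $V_n-\tilde V_n\to0$ in probability. Let $P_\theta(X\in\mathcal E_n)\to1$. Then, for fixed $K$ and $\psi_K(t)=\min(t^2,K^2)$,
\[
E_\theta[k(r)\psi_K(V_n-V_n');\,\mathcal E_n^2,\ r_n\le r\le K]
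=E[k(\rho)\psi_K(\tilde V_n-\tilde V_n');\,r_n\le\rho\le K]+o(\kappa_n).
\]
\end{lemma}

\subsection{A lower bound for arbitrary weights}

The mixture \eqref{eq:laplace} contains the term $\eps A/2$. The central step is to show that no envelope can reproduce it.

\begin{lemma}[Rigidity of envelopes]\label{lem:rigid}
Fix an interior point $\theta$ of $\Theta$. Let $q=q_{b_n}$ for arbitrary weights $b_n$. Suppose that $D(X)-D(X')\to0$ in probability along some sequence of sample sizes. Along that sequence there are measurable functions $g_n$ with
\[
D(X)/\eps=g_n(N)-\tfrac12\gamma N_0+o_P(1).
\]
\end{lemma}

\begin{proof}
Put $T=\log(q/p_\theta)$. By hypothesis, $D(X)$ minus its median tends to zero in probability. By \eqref{eq:laplace}, there are therefore constants $c_n$ and sets $\mathcal E_n\subseteq G_\theta$, of probability tending to one, on which
\begin{equation}\label{eq:T}
T=c_n+\tfrac12|Z|^2+o(1)\qquad\text{uniformly}.
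\end{equation}
Let $h(x)$ be the coordinate of a maximizer of $b_n(\tau)p_\tau(x)$. Inequality \eqref{eq:env} reads
\begin{equation}\label{eq:sub}
T(x')-T(x)\ge\Lambda_{x'}\{h(x)\}-\Lambda_x\{h(x)\}\qquad\text{for all }x,x'.
\end{equation}
Fix $K$ and let $\mathcal E_{n,K}=\mathcal E_n\cap\{W\le K\}$. On this set $Z$ and $H$ are bounded.

\emph{Step 1: $h(x)$ is bounded on $\mathcal E_{n,K}$.}
Suppose that $x_n\in\mathcal E_{n,K}$ and that $h_n=h(x_n)$ satisfies $|h_n|\to\infty$. Since $W\le K$,
\[
\Lambda_{x_n}(h_n)\le E_\theta\Lambda_X(h_n)+CK|h_n|.
\]
The variable $\{\Lambda_X(h_n)-E_\theta\Lambda_X(h_n)\}/|h_n|$ is $n^{-1/2}$ times a sum of $n$ independent, identically distributed, centered terms. Their third absolute moments are bounded by (A2), and their variances are bounded below by \eqref{eq:sep}. By the Berry--Esseen theorem, this variable exceeds $CK+1$ with probability bounded away from zero. So it does so at some $x_n'\in\mathcal E_n$ with $Z(x_n')$ bounded. Then \eqref{eq:sub} gives $T(x_n')-T(x_n)\ge|h_n|$, contrary to \eqref{eq:T}.

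\emph{Step 2: $h(x)-Z(x)\to0$ uniformly on $\mathcal E_{n,K}$.}
Take any $x_n\in\mathcal E_{n,K}$, and write $h_n=h(x_n)$ and $Z_n=Z(x_n)$. The limit law of $Z$ has full support and $h_n$ is bounded. So there are $x_n'\in\mathcal E_n$ with $Z(x_n')-h_n\to0$. Substituting \eqref{eq:near} and \eqref{eq:T} in \eqref{eq:sub} gives
\[
\tfrac12|h_n|^2-\tfrac12|Z_n|^2\ge h_n\cdot(h_n-Z_n)-o(1).
\]
This says that $|h_n-Z_n|^2\le o(1)$.

\emph{Step 3: samples with nearly equal scores.}
Let $x,x'\in\mathcal E_{n,K}$ with $|Z-Z'|\le2K\eps$. By \eqref{eq:sub}, \eqref{eq:near} and Step 2,
\[
T(x')-T(x)\ge Z\cdot(Z'-Z)+\tfrac12\eps Z^\top(H'-H)Z-o(\eps).
\]
By \eqref{eq:laplace}, the corresponding increment of $\log(m/p_\theta)$ equals
\[
Z\cdot(Z'-Z)+\tfrac12\eps Z^\top(H'-H)Z+\tfrac12\eps(A'-A)+o(\eps).
\]
Subtract, and then exchange the roles of $x$ and $x'$. It follows that $D/\eps+A/2$ has oscillation $o(1)$ on $\mathcal E_{n,K}\cap\{|Z-z|<K\eps\}$, uniformly in $z$.

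This holds for every $K$, and hence for some sequence $K_n\to\infty$. Let $g_n(z)$ be the supremum of $D/\eps+A/2$ over this set with $K=K_n$, and zero if the set is empty. The function $g_n$ is lower semicontinuous on the open set where the first case applies, so it is measurable. With probability tending to one, $X\in\mathcal E_{n,K_n}$ and $|Z-N|<K_n\eps$. Thus $D/\eps+A/2=g_n(N)+o_P(1)$. Since $A=\gamma N_0+o_P(1)$, the lemma follows.
\end{proof}

\begin{proposition}\label{prop:lower}
For every sequence of weights $b_n$,
\[
R_w(\pi^{b_n})-R_w^\star\ge\tfrac14\eps^2\kappa_n\int_\Theta av\gamma^2\,d\theta-o(\eps^{d+2}\kappa_n).
\]
\end{proposition}

\begin{proof}
By \eqref{eq:pair}, \eqref{eq:B} and Fatou's lemma, it suffices to show for each fixed interior $\theta$ that
\begin{equation}\label{eq:goal}
\liminf_n\frac{E_\theta(\Psi/B)}{av\,\eps^2\kappa_n}\ge\frac{\gamma^2}2 .
\end{equation}
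Pass to a subsequence that attains the lower limit, which we may assume finite. For a given sign of $\delta$, the set $\{\vt:s(s+\delta)<0\}$ grows with $|\delta|$. So \eqref{eq:sharp} gives, on $G_\theta^2\cap\{r\ge r_n\}$ and for every value of $\delta$,
\begin{equation}\label{eq:mono}
\Psi/B\ge\{1+o(1)\}\,av\,k(r)\min\{\delta^2,\ \min(r,1)^2/\lambda^2\}.
\end{equation}
Since $k$ is bounded below, $E_\theta[\min(\delta^2,\lambda^{-4});G_\theta^2,\ r\ge1/\lambda]=O(\eps^2\lambda)$. Hence $\delta\to0$ in probability, and Lemma~\ref{lem:rigid} applies.

For fixed $K$, the minimum in \eqref{eq:mono} is eventually at least $\eps^2\psi_K(\delta/\eps)$. Lemma~\ref{lem:gauss}(iii) now gives
\[
\frac{E_\theta(\Psi/B)}{av\,\eps^2}\ge
E\Bigl[k(\rho)\,\psi_K\bigl\{g_n(N)-g_n(N')-\tfrac12\gamma(N_0-N_0')\bigr\};\,r_n\le\rho\le K\Bigr]-o(\kappa_n).
\]
Condition on $(N,N')$. The variable $N_0-N_0'$ remains centered normal, and $\psi_K(t)$ is nondecreasing in $|t|$. The conditional expectation is therefore smallest when the shift $g_n(N)-g_n(N')$ is zero. So the right side is at least
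\[
E\psi_K(\gamma N_0/\sqrt2)\;E[k(\rho);r_n\le\rho\le K]-o(\kappa_n).
\]
Divide by $\kappa_n$, let $n\to\infty$, and then let $K\to\infty$. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Attaining the bound}

\begin{lemma}\label{lem:weight}
Let $q$ be the envelope of $b_{n,\tilde w}$. For $\theta\in\Theta$ and $x\in G_\theta$,
\[
D(x)=\log\{\tilde w(\theta)/w(\theta)\}+\tO(\eps).
\]
For $\theta\in\Theta_n^-$, the remainder equals $\eps(u\cdot Z-A/2)+\tO(\eps^2)$.
\end{lemma}

\begin{proof}
Integrating over $\Theta\cap\{|h|\le1\}$ gives $m(x)\ge e^{-C\lambda^2}p_\theta(x)$. By \eqref{eq:far}, the posterior therefore has negligible mass outside $|h|\le\lambda^3$. This fact and \eqref{eq:laplace} compare the mixtures for $\tilde w$ and $w$, and reduce the lemma to the case $\tilde w=w$. Write $b=b_{n,w}$. For $\tau$ and $\eta$ with coordinates of norm at most $\lambda^4$, Taylor's formula gives
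\begin{equation}\label{eq:quad}
\ell_x(\eta)-\ell_x(\tau)=\nabla\ell_x(\tau)\cdot(\eta-\tau)-\tfrac n2(\eta-\tau)^\top I(\tau)(\eta-\tau)+\tO(\eps).
\end{equation}

We first bound $q$ from above. If $\tau$ has $|h|>\lambda^3$, then $b(\tau)p_\tau(x)\le e^{-c\lambda^6}m(x)$ by \eqref{eq:far}. Otherwise take $z=\nabla\ell_x(\tau)$ in \eqref{eq:weight}. Since $\eps|z|\le C\lambda^3$, the points $\eta$ with coordinate beyond $\lambda^4$ contribute at most $e^{-c\lambda^8}$. Then \eqref{eq:quad} gives $b(\tau)p_\tau(x)\le\{1+\tO(\eps)\}m(x)$.

For the reverse bound, let $\Pi$ be the posterior conditioned on $|h|\le\lambda^3$. Let $\tau$ be its mean, which lies in $\Theta$ by convexity. By \eqref{eq:quad}, for every $z$ the integral in \eqref{eq:weight} is at least
\[
\{1-\tO(\eps)\}\frac{m(x)}{p_\tau(x)}\int e^{\{z-\nabla\ell_x(\tau)\}\cdot(\eta-\tau)}\,\Pi(d\eta).
\]
The last integral is at least one by Jensen's inequality. Thus $D=\tO(\eps)$.

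Now let $\theta\in\Theta_n^-$, and let $\tau$ have $|h|\le\lambda^3$. Then $b(\tau)=a(\tau)\{1+\tO(\eps^2)\}$. For the upper bound, take $z=0$. For the lower bound, restrict the integral to $|\eta-\tau|\le\eps\lambda$, pair $\eta$ with $2\tau-\eta$, and use the arithmetic--geometric mean inequality. Finally, maximize $\log a(\tau)+\Lambda_x(h)$ using \eqref{eq:near}. Up to $\tO(\eps^2)$, the maximum is the value at $h=Z$. So $\log\{q/(ap_\theta)\}$ has the expansion \eqref{eq:laplace} without the term $\eps A/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $b=b_{n,\tilde w}$. We show that
\begin{align}
R_w^\star&\sim\tfrac12\kappa^\star\int_\Theta av\,d\theta,\label{eq:Rstar}\\
R_w(\pi^b)-R_w^\star&=\tfrac14\eps^2\int_\Theta av\,(\kappa_n\gamma^2+\kappa^\star|u|^2)\,d\theta+o(\eps^{d+2}\kappa_n).\label{eq:excess}
\end{align}
With \eqref{eq:const}, these give \eqref{eq:smooth}. Taking $\tilde w=w$ and applying Proposition~\ref{prop:lower} to optimal weights then gives \eqref{eq:main}.

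\emph{Atypical pairs.}
Take $q=m$ for \eqref{eq:Rstar} and $q=q_b$ for \eqref{eq:excess}. By the symmetry in \eqref{eq:pair}, each left side is the integral of a function $0\le F\le m(x)p_\vt(x')$ over the triples $(x,x',\vt)$ with $s+\delta<0$.

Triples with $x'\notin G_\vt(\lambda)$ contribute negligibly. So do those with $q(x)<c\,m(x)$ for a small constant $c$, since by Lemma~\ref{lem:weight} such an $x$ lies in no $G_\eta$ with $\eta\in\Theta$. For the remaining triples, $q\le\max_\tau p_\tau$ and \eqref{eq:far} give
\[
c\,\frac{m(x)}{p_\vt(x)}\le\frac{q(x)}{p_\vt(x)}<\frac{q(x')}{p_\vt(x')}\le e^{C\lambda^2}.
\]
Thus $F\le e^{C\lambda^2}p_\vt(x)p_\vt(x')$, and we may also discard $x\notin G_\vt$ at a cost of $e^{C\lambda^2-c\lambda^4}$.

Now $x,x'\in G_\vt$. Hence $\delta=\tO(\eps)$ and $B\ge e^{-C\lambda^2}p_\vt(x)p_\vt(x')$, so $F/B\le e^{C\lambda^2}$. Insert the integral over $\theta$ as in \eqref{eq:B}. Points $\theta\notin\Theta_n^+$ contribute negligibly, by \eqref{eq:far} at the base point $\vt$. Pairs outside $G_\theta^2$ contribute at most $e^{C\lambda^2-c\lambda^4}$. Up to negligible terms, the two left sides are therefore
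\[
\frac12\int_{\Theta_n^+}E_\theta[\Psi_0^\star/B;G_\theta^2]\,d\theta
\qquad\text{and}\qquad
\frac12\int_{\Theta_n^+}E_\theta[\Psi_0/B;G_\theta^2,\ |\delta|\le\eps\lambda^C]\,d\theta .
\]

\emph{The boundary layer.}
By Lemmas~\ref{lem:pair} and~\ref{lem:gauss}(i), the two integrands are $O(\eps^d)$ and $\tO(\eps^{d+2})$. The layer $\Theta_n^+\setminus\Theta_n^-$ has volume $\tO(\eps)$, so it can be dropped.

\emph{The interior.}
Formula \eqref{eq:Rstar} follows from \eqref{eq:star}, the central limit theorem, the uniform integrability in Lemma~\ref{lem:gauss}(i), and dominated convergence in $\theta$.

For \eqref{eq:excess}, put $V_n=u\cdot Z-A/2$. For $\theta\in\Theta_n^-$, Lemma~\ref{lem:weight} gives $\delta=\eps\{V_n-V_n'+o(1)\}$ on $G_\theta^2$. In particular $|\delta|\le C\eps\Xi$, and \eqref{eq:crude} gives
\[
\Psi_0/B\le C\eps^{d+2}\,\Xi^3e^{r^2/8}/(r+\eps).
\]
By Lemma~\ref{lem:gauss}(i), the expectation of this bound on $G_\theta^2$ is at most $C\eps^{d+2}\kappa_n$, so dominated convergence in $\theta$ applies. The same lemma shows that $r<r_n$ contributes $o(\eps^{d+2}\kappa_n)$, and that $\Xi>cK$ contributes $O(\eps^{d+2}\kappa_n/K)$.

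For fixed $\theta$ we may therefore apply \eqref{eq:sharp}, restrict to $r_n\le r\le K$, and replace $\delta^2$ by $\eps^2\psi_K(V_n-V_n')$. Apply Lemma~\ref{lem:gauss}(iii) with $\tilde V_n=u\cdot N-\gamma N_0/2$, and let $K\to\infty$. The integrand becomes
\[
av\,\eps^2\bigl\{\tfrac12\gamma^2\kappa_n+d^{-1}|u|^2E[\rho^2k(\rho)]+o(\kappa_n)\bigr\}.
\]
With \eqref{eq:const}, this proves \eqref{eq:excess}.
\end{proof}

\begin{corollary}
Let $d=1$. If the model is an exponential family on $\Theta$, then $\mathcal P_n=0$ for every $n$. Otherwise $n\mathcal P_n/\log n$ has a positive limit.
\end{corollary}

\begin{proof}
The first case is the example in Section~\ref{sec:env}. If $\bar\gamma^2=0$, then $\gamma\equiv0$ on $\Theta$ by continuity. So $\partial_\theta^2\log f_\theta(y)=\beta(\theta)\partial_\theta\log f_\theta(y)-I(\theta)$ for almost every $y$, with $\beta$ continuous. Solving this linear equation gives a one-parameter exponential family.
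\end{proof}

\section{Fiducial connections}\label{sec:fid}

\subsection{Fiducial scores obey the same bound}

\citet{R26b} also poses the projection problem for the fiducial likelihood $p_\vt(x)J(x,\vt)/v(\vt)$, where $J$ is a Jacobian determined by the association. The factor $1/v$ can be absorbed into the weight. The contours in question are then
\[
\pi^{b,J}_x(\vt)=P_\vt\Bigl\{\frac{p_\vt(X)J(X,\vt)}{q(X)}\le\frac{p_\vt(x)J(x,\vt)}{q(x)}\Bigr\},\qquad
q(x)=\max_\tau b(\tau)p_\tau(x)J(x,\tau).
\]
Assume that $J$ is positive, measurable, and $C^1$ in $\vt$. Assume also that for each interior $\theta$ there is a nonrandom function $j_\theta$ with
\begin{equation}\label{eq:J}
\sup_{\vt\in\Theta}|\nabla_\vt\log J(X,\vt)-j_\theta(\vt)|=O_P(n^{-1/2})\qquad\text{under }P_\theta .
\end{equation}
This holds when $\nabla_\vt\log J$ is a smooth function of sample averages that obey a uniform central limit theorem. The $\ell_2$ Jacobian of \citet{H16} has this form under the usual moment and nondegeneracy conditions.

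\begin{proposition}
Under \eqref{eq:J}, $\ \inf_bR_w(\pi^{b,J})/R_w^\star-1\ge e_n\{\bar\gamma^2-o(1)\}$.
\end{proposition}

\begin{proof}
Symmetrize as in Proposition~\ref{prop:pair}. The excess risk is at least $\frac12\iint\Psi$, where $\Psi$ now integrates over the candidates at which $\pi^{b,J}$ strictly reverses Pratt's order. Ties can only add risk.

Fix an interior $\theta$, and replace $q(x)$ by $q(x)/J(x,\theta)$ in the definitions of $D$ and $T$. The order used by $\pi^{b,J}$ is then the sign of $s+\delta+\zeta$, where
\[
\zeta(\vt)=\log\frac{J(x',\vt)J(x,\theta)}{J(x',\theta)J(x,\vt)} .
\]
Restrict both samples to the event that the supremum in \eqref{eq:J} is at most $\eps\lambda$. This event has probability tending to one, and on it $|\zeta|\le C\eps^2\lambda|h|$. So \eqref{eq:mono} holds with $|\delta|$ replaced by $(|\delta|-\eps^{3/2})_+$. Inequality \eqref{eq:sub} holds with an error of $O(\eps^2\lambda|h(x)|)$, which is $o(|h_n|)$ in Step 1 of Lemma~\ref{lem:rigid} and $o(\eps)$ in Steps 2 and 3. The proofs of that lemma and of Proposition~\ref{prop:lower} therefore apply. Divide by \eqref{eq:Rstar} to conclude.
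\end{proof}

\subsection{Further literature connections}

\citet{E75} connected curvature with information loss, and \citet{EH78} identified the standardized observed information as an approximate ancillary. Our statistic $A$ is its linearization, up to sign and scale. \citet{KA83} and \citet{A85} expressed third-order losses of tests and interval estimators through curvature. \citet{MR99} and \citet{DD01} expanded the expected size of regions based on adjusted likelihoods. The appearance of $\gamma^2$ in \eqref{eq:smooth} is in line with this work, which compares smooth procedures at a fixed level. Theorem~\ref{thm:main} optimizes over weights with no regularity and integrates over all levels. The logarithm for $d=1$ arises in that integration, from the part of the contour near its peak.

In coding theory, \citet{TB24} deal with the same discrepancy between observed and expected information. Outside exponential families, they enlarge the model so that a mixture can imitate the maximized likelihood. Our problem runs in the opposite direction and has a different loss.

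\citet{MN16} address the emptiness of length-optimal confidence sets by imposing a betting criterion at a fixed level. The second identity in \eqref{eq:pair} is, for each candidate, the familiar formula for excess ranking risk \citep{CLV08}. \citet[Appendix~A.2]{MP26} argue that relative likelihood is the right ranking for an IM. Theorem~\ref{thm:adm} gives a decision-theoretic form of that claim, up to the choice of weight.

\section{Examples}\label{sec:ex}

\subsection{Scalar models}

In the Cauchy location model $\gamma^2=5/2$ \citep{E75}. Hence
\[
\mathcal P_n\sim\frac{5\log n}{64n}
\]
on any compact interval, for every design and volume measure satisfying (A3).

In the logistic location model the score $U$ is uniform on $(-1,1)$, and the second derivative of the log density is $-(1-U^2)/2$. Then \eqref{eq:gamma} gives $\gamma^2=1/5$, so $\mathcal P_n\sim\log n/(160n)$.

\subsection{A Gaussian mean on a surface}

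Let $Y$ be normal with identity covariance and a mean that ranges over a smoothly embedded $d$-dimensional surface. Then $\gamma$ is the length of the trace of the second fundamental form. For a patch of a sphere of radius $\varrho$ and dimension $d\ge2$,
\[
\mathcal P_n\sim\frac{d^3}{16(d-1)\varrho^2n}.
\]
For a minimal surface, such as the helicoid $(\theta_1\cos\theta_2,\theta_1\sin\theta_2,\theta_2)$, the trace vanishes and $\mathcal P_n=o(1/n)$. So in dimension two the leading term can vanish in a model that is not a full exponential family.

\section{Concluding remarks}

In regular models, weighted-envelope IMs lose little against the best valid surface. The loss is determined to leading order by curvature, and neither irregular weights nor fiducial Jacobians can remove it.

The lower bound concerns weighted envelopes, and through Theorem~\ref{thm:adm} all continuous, fixed-data admissible IMs. It cannot extend to every IM, because adding a spike normalizes Pratt's surface without changing its risk \citep{R26b}.

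We have not determined the term of order $1/n$ when $d=1$. By \eqref{eq:smooth}, all the weights $b_{n,\tilde w}$ share the same leading term in that case, so the next term is needed to choose among them. Noncompact parameter spaces and nuisance parameters also remain open.

\appendix
\section{Proofs of the local estimates}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
By Bernstein's inequality, the bound on $\sum_iM(Y_i)$ fails with probability at most $e^{-cn}$. When it holds, the derivatives in $W$ are $Cn$-Lipschitz. The supremum in $W$ is then within $o(1)$ of the maximum over an $n^{-1}$-net. Bernstein's inequality and a union bound give the failure probability $Cn^de^{-ct^2}$, which has the stated form because $t\ge\log n$. Classes that are Lipschitz in a bounded Euclidean parameter, with a square-integrable Lipschitz constant, are Donsker \citep[Example~19.7]{V98}. So $W=O_P(1)$.

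We have $|\Lambda_x(h)-E_\theta\Lambda_X(h)|\le CW|h|$, and \eqref{eq:sep} gives $E_\theta\Lambda_X(h)\le-c|h|^2$. This proves \eqref{eq:far}. Taylor's formula gives \eqref{eq:near} and its derivative, with
\[
Q_\theta(h)=\tfrac16E_\theta\nabla^3\log f_\theta(Y)[I^{-1/2}h]^{\otimes3}.
\]
Here the centered third derivative and the fourth-order remainder both contribute $\tO(\eps^2)$.

For \eqref{eq:laplace}, restrict the integral defining $m$ to $|h|\le\lambda^3$ using \eqref{eq:far}. Let $P(h)=\frac12h^\top Hh+Q_\theta(h)+h\cdot I^{-1/2}\nabla\log w(\theta)$. Then
\[
m(x)/p_\theta(x)=a(\theta)e^{|Z|^2/2}\{1+\eps\,E_NP(Z+N)+\tO(\eps^2)\},
\]
where $E_N$ integrates over a standard normal $N$ with $x$ fixed. Since $P$ is cubic,
\[
E_NP(Z+N)=P(Z)+\tfrac12\tr H+\tfrac12\tr\nabla^2Q_\theta(Z).
\]
Differentiating the identity $I(\theta)=-E_\theta\nabla^2\log f_\theta$ gives
\[
\tr\nabla^2Q_\theta(z)+z\cdot I^{-1/2}\nabla\log\det I=-z\cdot\operatorname{Cov}_\theta(Z,\tr H).
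\]
So $\tr H+\tr\nabla^2Q_\theta(Z)=A-Z\cdot I^{-1/2}\nabla\log\det I$, and \eqref{eq:laplace} follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Put $\bar Z=(Z+Z')/2$. By \eqref{eq:far} and \eqref{eq:near},
\[
B=\{1+o(1)\}\,p_\theta(x)p_\theta(x')\frac{\eps^d\pi^{d/2}}{\sqrt{\det I}}e^{|\bar Z|^2},\qquad
m(x)\le C\eps^de^{|Z|^2/2}p_\theta(x).
\]
The region $|h|>\lambda^3$ therefore contributes at most $e^{C\lambda^4-c\lambda^6}$ to either ratio.

The integrands of $\Psi^\star$ and $\Psi$ equal $\{m(x)m(x')p_\vt(x)p_\vt(x')\}^{1/2}\chi(s)$, with
\[
\chi(s)=e^{-|s|/2}\qquad\text{and}\qquad\chi(s)=2|\sinh(s/2)|\,1\{s(s+\delta)<0\},
\]
respectively. For $\theta\in\Theta_n^-$, substituting \eqref{eq:near} and \eqref{eq:laplace} shows that $\Psi_0^\star/B$ and $\Psi_0/B$ equal
\begin{equation}\label{eq:gaussform}
\{1+o(1)\}\,av\,2^{d/2}e^{r^2/8}\int_{|h|\le\lambda^3}\chi(s)\,\phi_d(h-\bar Z)\,dh,
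\end{equation}
where $\phi_d$ is the standard normal density. For $\theta\in\Theta_n^+$, the same expression with $C\eps^d$ in place of $av$ is an upper bound. This gives the bound on $\Psi_0^\star/B$.

By \eqref{eq:near}, $|\nabla_hs+Z-Z'|\le\eps\Xi(1+|h|)$. Where $1+|h|\le r/(2\eps\Xi)$, the function $s$ therefore decreases at rate at least $r/2$ in the direction of $Z-Z'$. Within that ball, the set $\{|s|\le|\delta|\}$ has normal measure at most $C|\delta|/r$. The complement of the ball has normal measure at most $C\eps\Xi^2/r$, by Markov's inequality. Since the second $\chi$ is at most $C|\delta|1\{|s|\le|\delta|\}$, this proves \eqref{eq:crude}.

For $\theta\in\Theta_n^-$, write $h=\bar Z+t(Z-Z')/r+h_\perp$ with $h_\perp$ orthogonal to $Z-Z'$, choosing any direction if $r=0$. By \eqref{eq:near} and \eqref{eq:laplace}, $s=-rt+\tO(\eps)$. Then \eqref{eq:star} follows from \eqref{eq:gaussform} and
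\[
\int e^{-r|t|/2}\phi_1(t)\,dt=2e^{r^2/8}\Phi(-r/2).
\]

Under the conditions of \eqref{eq:sharp}, $\partial_ts=-r\{1+o(1)\}$. The segment on which $s$ lies between $0$ and $-\delta$ has $t=o(1)$ and $s=o(1)$. For $|h_\perp|\le\lambda^3/2$, the integral over $t$ is thus $\{1+o(1)\}\phi_1(0)\delta^2/(2r)$. For other $h_\perp$ it is at most this, and those values have negligible normal measure. This proves \eqref{eq:sharp}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
We use the classical smoothing device of Esseen. Suppose first that $\gamma>0$. Then $(Z,A/\gamma)$ is a normalized sum of independent copies of a centered vector with identity covariance and finite third moments. The characteristic function $\varphi$ of that vector satisfies $|\varphi(t)|\le e^{-|t|^2/4}$ for $|t|\le c$.

Let $U$ be an independent vector whose characteristic function vanishes for $|t|>c$. The characteristic function of $(Z,A/\gamma)+\eps U$ is bounded by $e^{-|t|^2/4}$ everywhere and converges to $e^{-|t|^2/2}$. By Fourier inversion and Scheff\'e's lemma, the law of this vector converges to the standard normal law in total variation. A maximal coupling gives (ii). If $\gamma=0$, then $A=0$; apply the argument to $Z$ and take $N_0$ independent.

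Applied to $Z$ alone, the argument bounds the density of $Z+\eps U$ uniformly in $\theta$. Hence
\[
\sup_zP_\theta(|Z'-z|\le t)\le Ct^d\qquad(t\ge\eps).
\]
Summing over dyadic shells gives
\begin{equation}\label{eq:shell}
\sup_zE_\theta\frac1{|Z'-z|+\eps}\le C\kappa_n,\qquad
\sup_zE_\theta\Bigl[\frac1{|Z'-z|+\eps};|Z'-z|<r_n\Bigr]=o(\kappa_n).
\end{equation}
For $d=1$ the second quantity is $O(\sqrt\lambda)$, and for $d\ge2$ it is $O(r_n)$. The same bounds hold for $N'$.

All moments of $Z$ and $H$ are bounded, and $\Xi$ is a sum of terms that each depend on one sample. Conditioning on that sample and using \eqref{eq:shell} proves the third bound in (i), and the second on $\{r\le1\}$.

By (A2), $E_\theta e^{t\cdot(Z-Z')}\le2e^{|t|^2}$ for $|t|\le\lambda^3$. Chernoff's bound over a finite net of directions gives $P_\theta(r>t)\le Ce^{-2t^2/9}$ for $t\le\lambda^3$. Since $r\le C\lambda^2$ on $G_\theta^2$, this proves the first bound in (i). H\"older's inequality then gives the second bound on $\{r>1\}$.

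For (iii), note that by \eqref{eq:shell} an event of probability $o(1)$ that depends on only one copy contributes $o(\kappa_n)$ to either side. We may therefore assume, for both copies, that $X\in\mathcal E_n$, that $|Z-N|\le\eps\lambda$, and that $V_n-\tilde V_n=o(1)$ uniformly. Then $k(r)/k(\rho)\to1$ uniformly wherever either indicator is nonzero, and $\psi_K$ is bounded and Lipschitz. The two indicators differ only if $r_n/2\le\rho\le2r_n$ or $|\rho-K|\le2\eps\lambda$. These events contribute $o(\kappa_n)$.
\end{proof}

\end{document}
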